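# CONDITIONS FOR MINIMUM DISTORTION IN A QUANTIZER WITH SIDE INFORMATION OR CHANNEL ERRORS

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer showed that a source with a strictly log-concave density has only one stationary N-level quantizer under squared error. Trushkin and Kieffer extended this to log-concave densities and convex error functions. In these theorems the receiver obtains the cell index correctly and obtains nothing else. Here each of the two restrictions is removed in turn. For squared error the results are as follows.

Let the cells be intervals, and let the receiver also observe the source in independent additive noise having an arbitrary density. For a log-concave source, every stationary quantizer is optimal among interval quantizers. It is unique if the source is strictly log-concave or the noise density is positive. Conversely, among continuous positive densities on the whole line with finite variance, only the log-concave ones have this property.

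Now let there be no side information, and let the index be subject to errors. On the N-ary symmetric channel, every log-concave source has one locally optimal quantizer up to relabeling. This was known for symmetric log-concave sources. With two levels and a fixed labeling, the stationary threshold is unique on every informative binary-input channel. The corresponding statement for three levels is false.

## 1. Introduction

A quantizer is usually designed by solving the Lloyd–Max equations [1, 2], which are only necessary for a minimum. Fleischer [3] found that strict log-concavity of the source density makes their solution unique. He assumed perfect transmission, and he left open how far his class of densities could be enlarged.

Two departures from this model are common. The receiver may have its own noisy measurement of the signal, or the channel may deliver a wrong index. In both cases the reconstruction values cease to be centroids of log-concave densities. The relevant conditional densities can have several modes, so the classical theorem cannot be applied to them.

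This paper shows that log-concavity of the source is nevertheless sufficient in the following settings.

- Theorem 1 treats interval quantizers with additive side information, for smooth strictly convex error functions of polynomial growth. Fleischer's theorem is its special case of squared error and no side information.
- Theorem 3 and its corollary treat index errors. They settle the N-ary symmetric channel for convex error functions of polynomial growth.
- Theorem 4 treats arbitrary informative binary-input channels under squared error.

Theorem 2 is a converse to Theorem 1. For squared error and continuous positive densities on the line with finite variance, Fleischer's conclusion holds for all positive noise densities if and only if the source is log-concave.

## 2. Preliminary Analysis

The source $X$ has distribution function $F$ and a density $p$ that is positive on an open interval $I=(\alpha,\beta)$ and zero elsewhere. Except in Theorem 2, $\ln p$ is concave on $I$. Then $p$ is continuous on $I$, and $p(x)\le C_0e^{-c_0|x|}$ for some positive constants. Moreover, for $t>0$,

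$$\frac{p(x+t)}{p(x)}\ \text{is nonincreasing and}\ \frac{p(x-t)}{p(x)}\ \text{is nondecreasing in } x\in I. \tag{1}$$

The following remark will be used twice.

> **(R)** For $t>0$, it is impossible that $I=\mathbb R$ and that $p(x+t)/p(x)$ is constant on each cell of a finite partition into intervals.

Indeed, continuity would give $p(x+t)=\kappa p(x)$ on the whole line, and $p$ would not be integrable.

Reproducing $x$ by $y$ costs $\rho(x-y)$. The function $\rho\ge0$ is convex, vanishes only at $0$, and grows at most polynomially. An *interval quantizer* with $N\ge2$ levels has thresholds

$$\alpha=e_0<e_1<\dots<e_{N-1}<e_N=\beta .$$

Side information is modeled as follows. Let $(\Sigma,\mu)$ be a $\sigma$-finite measure space with a jointly measurable action $(s,t)\mapsto s+t$ of the real line that preserves $\mu$. Let $f$ be a probability density on $\Sigma$. The side information $S$ is called *additive* if its density given $X=x$ is $f(s-x)$.

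The main case is $S=X+Z$, where $Z$ is independent of $X$ and has density $f$. The definition also covers several readings $X+Z_1,\dots,X+Z_n$ with any joint noise density, and a reading taken modulo a period. When $\Sigma$ is a single point there is no side information.

The receiver uses the best value for each pair of cell and $s$. The distortion is therefore

$$D(e)=\sum_{k=1}^N C(e_{k-1},e_k),\qquad C(a,b)=\int_\Sigma\ \min_y\int_a^b\rho(x-y)p(x)f(s-x)\,dx\ d\mu(s). \tag{2}$$

A quantizer is *stationary* if $\operatorname{grad}D=0$. Without side information this is the Lloyd–Max system.

For that system, Trushkin [4] and Kieffer [5] proved uniqueness for log-concave densities and convex error functions. There are versions for multiple descriptions [6] and dual quantizers [7], and Bregman distortions are studied in [8]. With side information, Lloyd-type algorithms give locally optimal designs [9], and shortest-path methods give optimal interval quantizers for discrete sources [10]. I know of no earlier uniqueness theorem for general additive side information.

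The necessary conditions for a noisy channel go back to Kurtenbach and Wintz [11]. The closest earlier result is that of Dumitrescu [12] on random index assignment, a scheme that produces the N-ary symmetric channel. She gave sufficient conditions for a unique local optimum and showed that they hold for log-concave densities symmetric about their mean. Log-concavity has also been used to prove uniqueness for the related, but different, equilibrium equations of Kohonen's map [13].

## 3. A Sufficient Condition for a Global Minimum

Fleischer tested a stationary point through the row sums of its matrix of second derivatives. The test below uses only first derivatives and gives a global minimum. Comparing two quantizers where their displacement is largest is an idea in the line of [4, 5]. The deformation is a discrete form of the sliding method [14].

**Lemma 1.** *Let $D$ be continuously differentiable on $\Delta=\{z\in I^n:z_1<\dots<z_n\}$, and let $z\in\Delta$. Suppose that, for all $z'\in\Delta$ and all $k$,*

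- *$\partial_kD(z')\ge0$ whenever $z'_k-z_k=\max_j(z'_j-z_j)>0$;*
- *$\partial_kD(z')\le0$ whenever $z'_k-z_k=\min_j(z'_j-z_j)<0$.*

*Then $z$ minimizes $D$ on $\Delta$.*

**Proof.** Given $z'$, put $z_j(\tau)=\min(z'_j,z_j+\tau)$ for $\tau\ge0$. This piecewise linear path lies in $\Delta$ and equals $z'$ for large $\tau$. Every moving coordinate has the largest displacement from $z$, namely $\tau$. Hence $D(z(\tau))$ is nondecreasing, and $z''=z(0)$ satisfies $D(z'')\le D(z')$.

Since $z''\le z$ coordinatewise, the path $\max(z''_j,z_j-\tau)$ leads from $z$ to $z''$. By the second hypothesis $D$ is nondecreasing along it. Thus $D(z)\le D(z'')\le D(z')$. ∎

For the rest of this section and for Section 4, $\rho$ is also strictly convex and differentiable. Call $q\ge0$ a *weight* on an open interval $J$ if it has positive integral and finite moments of all orders. Its *centroid* is the unique minimizer of $\int\rho(x-y)q(x)\,dx$. The centroid lies in $J$ and is the zero of the strictly decreasing function

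$$y\mapsto\int\rho'(x-y)q(x)\,dx. \tag{3}$$

In particular, if weights converge almost everywhere to a weight and are dominated by a weight, their centroids converge. The next fact is the standard likelihood-ratio comparison.

**Lemma 2.** *Let $q$ and $rq$ be weights on $J$, with $r$ nonincreasing. The centroid of $rq$ is at most that of $q$. Equality requires $r$ to be constant almost everywhere on $\{q>0\}$. For nondecreasing $r$ the inequality is reversed.*

**Proof.** If $y$ is the centroid of $q$, then

$$\int\rho'(x-y)r(x)q(x)\,dx=\int\rho'(x-y)\,[r(x)-r(y)]\,q(x)\,dx\le0 .$$

Equality holds only if $r=r(y)$ almost everywhere on $\{q>0\}$. Now use the monotonicity of (3) for the weight $rq$. ∎

## 4. Consequences for a Receiver with Side Information

For $e\in I$ and $0<w\le\infty$, consider the function $u\mapsto p(e+u)f(s-u)$. Let $\eta_-(s;e,w)<0$ be its centroid on $(-w,0)$, and let $\eta_+(s;e,w)>0$ be its centroid on $(0,w)$. Define

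$$U(e,w)=\int\rho(-\eta_-)f(s)\,d\mu(s),\qquad V(e,w)=\int\rho(-\eta_+)f(s)\,d\mu(s). \tag{4}$$

These are the expected losses of a sample at $e$ when it is assigned to a cell of width $w$ on its left or on its right. Put $w_k=e_k-e_{k-1}$ for $1<k<N$, and put $w_1=w_N=\infty$. This convention is harmless, since $p$ vanishes outside $I$.

**Lemma 3.** *For almost every $s$ with $f(s)>0$, the function above is a weight on $(-w,0)$ and on $(0,w)$ for all $e$ and $w$. The functions $U$ and $V$ are finite and continuous. Both are nondecreasing in $w$, while $U$ is nondecreasing and $V$ is nonincreasing in $e$. The integrands in (4) have the same monotonicity. Furthermore,*

$$\frac{\partial D}{\partial e_k}=p(e_k)\,[\,U(e_k,w_k)-V(e_k,w_{k+1})\,], \tag{5}$$

*and $D$ attains its minimum at a quantizer with $N$ nonempty cells.*

The proof is in Appendix 1. The noise density needs no shape assumption because, in the variables of (4), moving a cell changes the factor $p$ and leaves the factor $f$ unchanged.

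**Theorem 1.** *Let $p$ be log-concave and let the side information be additive. Let $\rho$ be strictly convex and differentiable, with $\min\rho=\rho(0)=0$ and at most polynomial growth. For every $N\ge2$:*

*(a) A stationary N-level interval quantizer exists, and each one minimizes the distortion among N-level interval quantizers.*

*(b) It is unique if $\ln p$ is strictly concave on $I$, or if $f>0$ almost everywhere.*

**Proof.** Existence follows from Lemma 3. Let $e$ be stationary and let $e'$ be any other quantizer. Suppose that $t=e'_k-e_k>0$ is the largest displacement. Then $w'_k\ge w_k$ and $w'_{k+1}\le w_{k+1}$, so that

$$U(e'_k,w'_k)\ \ge\ U(e_k,w_k)\ =\ V(e_k,w_{k+1})\ \ge\ V(e'_k,w'_{k+1}). \tag{6}$$

By (5), $\partial_kD(e')\ge0$. At a negative smallest displacement all the inequalities are reversed. Lemma 1 now gives (a).

For (b), suppose that $e'\ne e$ is also stationary. After exchanging the two if necessary, the largest displacement $t$ is positive. The two ends of (6) are equal, so equality holds throughout. The integrands defining the two values of $V$ are ordered, and therefore agree almost everywhere. Fix an $s$ for which the two centroids $\eta_+$ exist, as in Lemma 3, and agree. By Lemma 2,

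$$r(u)=\mathbf 1\{u<w'_{k+1}\}\,\frac{p(e_k+t+u)}{p(e_k+u)},\qquad 0<u<e_{k+1}-e_k,$$

is constant almost everywhere on the set where $f(s-u)>0$. That set has positive measure in every interval $(0,\delta)$. If $\ln p$ is strictly concave, then $r$ is strictly decreasing near $0$, which is a contradiction.

If instead $f>0$ almost everywhere, $s$ can be chosen so that $f(s-u)>0$ for almost all $u$. The monotone function $r$ is then a positive constant on its whole interval. Hence $p(x+t)/p(x)$ is constant on $(e_k,e_{k+1})$. Also, $e'_{k+1}=e_{k+1}+t$ if $k+1<N$, and $\beta=\infty$ if $k+1=N$.

Equality for $U$ gives the corresponding conclusions on the left of $e_k$. The neighboring thresholds thus also have displacement $t$, and the argument can be repeated through all the cells. The outcome contradicts (R). ∎

The hypothesis on the source cannot be weakened, at least for squared error on the whole line.

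**Theorem 2.** *Let $\rho(x)=x^2$. Let $p$ be continuous and positive on $\mathbb R$, with finite second moment, and suppose that $p$ is not log-concave. Then there is a noise $Z$, a mixture of three Gaussian laws with a common variance, with the following property. With side information $X+Z$, the two-level distortion is continuously differentiable and has at least three stationary points, one of which is not optimal.*

The proof is in Appendix 2. It was suggested by Ibragimov's characterization of log-concave laws as those whose convolution with every unimodal law is unimodal [15].

Thus, under squared error, a continuous positive density on $\mathbb R$ with finite variance has a unique stationary interval quantizer for every $N$ and every positive noise density **if and only if** it is log-concave.

## 5. Consequences for a Noisy Channel

There is now no side information. The function $\rho$ need only satisfy the assumptions of Section 2, and $\rho'$ denotes its right derivative. Index $i$ is received as $j$ with probability $W(j|i)$, and the receiver then produces $y_j$. The distortion is

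$$D(e,y)=\sum_{i,j=1}^N W(j|i)\int_{e_{i-1}}^{e_i}\rho(x-y_j)p(x)\,dx. \tag{7}$$

Call the channel *peaked* if, for every $j$, the sequence $W(j|i)$ is nondecreasing for $i\le j$, is nonincreasing for $i\ge j$, and has a strict maximum at $i=j$. Call the quantizer *regular* if

$$\alpha<y_1<e_1<y_2<\dots<e_{N-1}<y_N<\beta .$$

**Theorem 3.** *For a log-concave source and a peaked channel, (7) has at most one regular stationary point. If there is one, it minimizes (7) among regular quantizers.*

**Proof.** Let $i(x)$ be the index of the cell containing $x$, with the outer cells extended to $\pm\infty$. Put $K_j(u)=W(j\,|\,i(y_j+u))$. Differentiation gives the continuous derivatives

$$\frac{1}{p(e_k)}\frac{\partial D}{\partial e_k}=\sum_j\,[W(j|k)-W(j|k+1)]\,\rho(e_k-y_j), \tag{8}$$

$$\frac{1}{p(y_j)}\frac{\partial D}{\partial y_j}=-\int\rho'(u)\,K_j(u)\,\frac{p(y_j+u)}{p(y_j)}\,du. \tag{9}$$

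Let $(e,y)$ be regular and stationary, and let $(e',y')$ be regular. Suppose that the largest of the $2N-1$ displacements is $t>0$.

Suppose first that it occurs at $e_k$. For $j\le k$, the coefficient in (8) is nonnegative and the positive distance $e_k-y_j$ has not decreased. For $j>k$, the coefficient is nonpositive and the distance $y_j-e_k$ has not increased and is still positive. Hence (8) is nonnegative at $(e',y')$. The coefficients for $j=k$ and $j=k+1$ are nonzero. So (8) can vanish only if $y_k$ and $y_{k+1}$ are also displaced by $t$.

Suppose next that it occurs at $y_j$. No threshold has moved to the right by more than $t$, so for almost every $u$ the new index of $y'_j+u$ is at least the old index of $y_j+u$. By regularity, both indices are at least $j$ when $u>0$ and at most $j$ when $u<0$. Therefore $K_j(u)$ has not increased for $u>0$ and has not decreased for $u<0$. By (1), the same is true of $p(y_j+u)/p(y_j)$. Since $\rho'(u)$ has the sign of $u$, (9) is nonnegative at $(e',y')$.

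If (9) vanishes there, the product of these two factors is unchanged almost everywhere. Each factor is then unchanged wherever the product is positive. This applies to the part of the old cell $j$ to the right of $y_j$, and to the part of the new cell $j$ to the left of $y'_j$. Because the maximum of $W(j|\cdot)$ is strict, the thresholds adjacent to $y_j$ are displaced by $t$. In addition, $p(x+t)/p(x)$ is constant on cell $j$, with $\alpha=-\infty$ if $j=1$ and $\beta=\infty$ if $j=N$.

Negative displacements are treated in the same way, so Lemma 1 gives minimality. If there were two regular stationary points, the equality statements would pass from each coordinate to its neighbors and would contradict (R). ∎

For the symmetric channel, regularity need not be assumed.

**Corollary.** *Let $p$ be log-concave, and let $W(j|i)=(1-\delta)\mathbf 1\{i=j\}+\delta/N$ with $0<\delta<1$. Let $D_0(y)$ be the least distortion attainable with the values $y\in\mathbb R^N$ by any encoder. Up to a permutation of the values, $D_0$ has exactly one local minimum. It is the global minimum, and it gives the only regular stationary point of (7).*

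**Proof.** Put $g(y)=E\rho(X-y)$. This function is continuously differentiable and tends to infinity with $|y|$. We have

$$D_0(y)=(1-\delta)\,E\min_j\rho(X-y_j)+\frac\delta N\sum_j g(y_j),$$

so a global minimum exists. Let $y$ be any local minimum.

If $y_j\ge\beta$, replace it by $y_j-\tau$ for small $\tau>0$. The first term rises by at most $O(\tau^2)$, while $g'(y_j)>0$. This is impossible at a local minimum. The case $y_j\le\alpha$ is similar, so all values lie in $I$.

If two values equal $v$, replace them by $v-\tau$ and $v+\tau$. The second term changes by $o(\tau)$. In the first term only samples within $\tau$ of $v$ can lose, for a total of $O(\tau^2)$. Choose $\kappa>0$ so small that $(v+\kappa,v+2\kappa)$ lies in $I$ and $v$ is a best value on it. For $\tau<\kappa/2$, every sample in this interval gains at least $\tau\rho'(\kappa/2)$. This is again impossible, so the values are distinct.

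Arrange the values in increasing order. The best encoder then has one threshold strictly between each pair of neighbors, and $(e,y)$ is regular. Since $D\ge D_0$, with equality at $(e,y)$, this point is a local minimum of (7). Theorem 3 applies. ∎

With two levels and squared error, no structure is needed in the channel. The outputs may be continuous or vector valued, and the reconstruction values may lie on either side of the threshold.

**Theorem 4.** *Let $p$ be log-concave and $\rho(x)=x^2$. Let the bit $\mathbf 1\{X>e\}$ be sent over any channel whose two output laws differ, and let the receiver use the conditional mean. Then the distortion has exactly one stationary point $e\in I$. It decreases strictly before this point and increases strictly after it. The minimum over all binary encoders is attained by this quantizer or by the corresponding one with the channel inputs exchanged.*

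The sign pattern used in Theorem 3 is absent here. The proof, in Appendix 3, instead compares a function of the channel with a function of the source through one Riccati equation.

## 6. Examples

Gaussian and Rayleigh densities are strictly log-concave. By Theorem 1 they have a unique stationary interval quantizer for every additive noise density, including heavy-tailed and multimodal ones. Laplacian, exponential and uniform sources have one whenever the noise density is positive.

Some condition is needed in Theorem 1(b). Take squared error, $X$ uniform on $(0,4)$, and $Z$ uniform on $(-\frac12,\frac12)$. For $1\le e\le3$ one finds $\eta_\pm(s;e,\infty)=(s\pm\frac12)/2$. Hence $U=V=1/12$, and every such threshold gives an optimal two-level interval quantizer.

Rayleigh and exponential densities, and $\chi^2$ densities with at least two degrees of freedom, are log-concave but not symmetric. They fall outside the symmetric class treated in [12] and are covered by the Corollary. Equally spaced amplitude modulation in Gaussian noise, with nearest-point detection, is a peaked channel and is covered by Theorem 3.

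Theorem 4 does not extend to arbitrary channels with three inputs. Let $X$ be uniform on $(0,1)$, with cell widths $h_1,h_2,h_3$. The middle index is always received. Each outer index is replaced by a common erasure symbol with probability $\varepsilon$. With $a=h_1+h_3$ and $b=h_1h_3$, the mean square error is

$$D=\frac{a^3+(1-a)^3}{12}+b\,\gamma(a),\qquad \gamma(a)=\frac{\varepsilon(2-a)^2}{4a}-\frac a4 .$$

For $\varepsilon=9/49$ we have $\gamma(3/5)=0$ and $\gamma'(3/5)=-5/7$. Both partial derivatives therefore vanish at $a=3/5$, $b=7/100$. This gives two stationary quantizers, with $\{h_1,h_3\}=\{(3\pm\sqrt2)/10\}$. Near each of them $(a,b)$ are coordinates, and the Hessian has determinant $-25/49$. Both are saddle points.

## 7. Summary

For interval quantizers, Fleischer's uniqueness theorem remains true when the receiver has additive side information with any noise density. In this stronger form it has a converse: for squared error and continuous positive densities on the line with finite variance, log-concavity is necessary. Without side information, uniqueness holds for every log-concave source on the N-ary symmetric channel and, under squared error and a fixed labeling, on every informative binary-input channel.

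Several matters are not settled here. With side information, cells that are not intervals may do better, and nothing is claimed about them. The converse is not proved for other supports. Theorem 3 does not assert that a regular stationary point exists on every peaked channel. Side information and channel errors have been treated only separately.

## Appendix 1. The Derivative of the Distortion

This appendix proves Lemma 3.

*Existence of the centroids.* By Tonelli's theorem and the invariance of $\mu$, the integral $\int e^{-c_0|u|/2}f(s-u)\,du$ is finite for almost every $s$. The set of such $s$ is shift invariant, and we restrict attention to it. On it, $p(e+u)f(s-u)$ has all moments for every $e$.

Let $B$ be the set of $s$ such that $f(s)>0$, but $f(s-\cdot)$ has zero integral on $(0,1/n)$ or on $(-1/n,0)$ for some $n$. Fix $s$. If $s+t\in B$, then $t$ belongs to $\{v:f(s+v)>0\}$ and is not a density point of that set. By Lebesgue's density theorem, such $t$ form a null set. Tonelli's theorem and invariance give $\mu(B)=0$. This proves the first assertion.

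*Monotonicity.* Let $e'\ge e$ and $w'\le w$. The weight defining $\eta_+(s;e',w')$ is obtained from the weight defining $\eta_+(s;e,w)$ on multiplication by

$$\mathbf 1\{u<w'\}\,p(e'+u)/p(e+u),\qquad 0<u<\min(w,\beta-e).$$

This factor is nonincreasing by (1). Lemma 2 gives $0<\eta_+(s;e',w')\le\eta_+(s;e,w)$. Since $\rho(-\eta)$ is strictly increasing for $\eta>0$, the assertions about $V$ follow. Those about $U$ follow by reflection.

*An integral formula.* Fix $s$ and $a$, and put $q(x)=p(x)f(s-x)$. Let

$$c(b)=\min_y\int_a^b\rho(x-y)q(x)\,dx,$$

and let $b_0$ be the supremum of those $b\in[a,\beta]$ for which $\int_a^bq=0$. For $b>b_0$ the minimizer $y(b)$ is continuous in $b$. For $b_0<b<b'$, using each minimizer in the other problem gives

$$\int_b^{b'}\rho(x-y(b'))q(x)\,dx\ \le\ c(b')-c(b)\ \le\ \int_b^{b'}\rho(x-y(b))q(x)\,dx .$$

Thus $c$ is locally absolutely continuous on $(b_0,\beta)$, with derivative $\rho(b-y(b))q(b)$ almost everywhere. Also $c(b)\le\int_a^b\rho(x)q(x)\,dx$, which tends to $0$ as $b\downarrow b_0$. Hence

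$$c(b)=\int_a^b\rho(x-y(x))q(x)\,dx,$$

where the integrand is taken as zero for $x\le b_0$.

Integrate over $s$, exchange the two integrals, and replace $s$ by $s+x$. The centroid $y(x)$ becomes $x+\eta_-(s;x,x-a)$. This gives the first of the following formulas, and reflection gives the second:

$$C(a,b)=\int_a^bp(x)U(x,x-a)\,dx=\int_a^bp(x)V(x,b-x)\,dx. \tag{10}$$

*Finiteness and continuity.* Since $C\le E\rho(X)<\infty$, formula (10) with $b=\beta$ shows that $V(x,\infty)$ is finite for almost every $x$. By monotonicity, $V$ is finite everywhere. For each $s$, the centroid $\eta_+$ is continuous in $(e,w)$. For $e\ge e_*$, the integrand of $V(e,w)$ is dominated by that of $V(e_*,\infty)$. Hence $V$ is continuous, and likewise $U$. Differentiating the first formula of (10) in $b$ and the second in $a$ gives (5).

*Existence of a minimum.* For each $s$, the inner minimum in (2) is continuous on the compact set $\alpha\le a\le b\le\beta$ of the extended plane. At a cell of positive mass this follows from convergence of the centroids. At a cell of zero mass it follows from the bound $\int_a^b\rho(x)q(x)\,dx$. The same bound permits dominated convergence in $s$. So $D$ attains a minimum when empty cells are allowed.

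If $a<v<b$, then $C(a,v)+C(v,b)<C(a,b)$. Indeed, for a set of $s$ of positive measure, both halves have positive mass, and their centroids lie on opposite sides of $v$. A quantizer with an empty cell can therefore be improved by discarding that cell and splitting another. ∎

## Appendix 2. On the Necessity of Log-Concavity

This appendix proves Theorem 2.

*A function with a valley.* Since $\ln p$ is continuous and not concave, there are $x_1$ and $h>0$ with

$$p(x_1)^2<p(x_1-h)\,p(x_1+h).$$

After a reflection if necessary, $p(x_1)<p(x_1+h)$. Put $x_2=x_1+h$, and choose $c\in(0,1)$ with

$$\frac{p(x_2-h)}{p(x_2)}<c<\frac{p(x_1-h)}{p(x_1)} .$$

The function $G(e)=cF(e)-F(e-h)$ has $G'(x_1)<0<G'(x_2)$. Hence some $x_0\in(x_1,x_2)$ satisfies

$$G(x_0)<\min\{G(x_1),G(x_2)\}. \tag{11}$$

As $L\to\infty$, the function

$$G_L(e)=F(e)-F(e-h)+(1-c)[F(e+L)-F(e)]$$

tends pointwise to $G+1-c$. Fix $L$ so large that $G_L$ also satisfies (11).

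*Discrete noise.* For small $\varepsilon>0$, let $Z_0$ equal $h$ with probability $\varepsilon/h^2$, equal $-L$ with probability $\varepsilon(1-c)/L^2$, and equal $0$ otherwise. Let $D_\varepsilon(e)$ be the least mean square error of an estimate of $X$ from $X+Z_0$ and $\mathbf 1\{X>e\}$.

Given $X+Z_0=s$, the possible source values are $s$, $s-h$ and $s+L$. The cell that does not contain $s$ contains at most one of them, so it contributes no error. For the cell $R$ containing $s$, put

$$\omega_z=\Pr(Z_0=z)\,p(s-z)\,\mathbf 1\{s-z\in R\}.$$

Its contribution, as a density in $s$, is

$$\sum_z\omega_zz^2-\frac{(\sum_z\omega_zz)^2}{\sum_z\omega_z}.$$

The first term is $\varepsilon$ times a fixed integrable function. The subtracted term lies between zero and the first. For each $s$ it is $O(\varepsilon^2)$, because $\omega_0\to p(s)>0$. Dominated convergence gives

$$\lim_{\varepsilon\to0}\frac{D_\varepsilon(e)}{\varepsilon}=\Pr\{X\notin(e-h,e)\}+(1-c)\Pr\{X\notin(e,e+L)\}=2-c-G_L(e).$$

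We may therefore fix $\varepsilon$ so that

$$D_\varepsilon(x_0)>\max\{D_\varepsilon(x_1),D_\varepsilon(x_2)\}. \tag{12}$$

*Smoothing.* For a cell $R$, let $m$ and $M$ be the convolutions of $p(x)\mathbf 1_R(x)$ and $xp(x)\mathbf 1_R(x)$ with the law of the noise. The distortion equals $EX^2-\sum_R\int M^2/m$, with $0/0=0$.

Adding an independent Gaussian variable of variance $\sigma^2$ to $Z_0$ convolves $m$ and $M$ with its density. By the Cauchy–Schwarz inequality, $\int M^2/m$ does not increase. By Fatou's lemma, its lower limit as $\sigma\to0$ is at least the original value. The distortion therefore converges for each $e$. Fix $\sigma>0$ so small that the new distortion $D$ still satisfies (12). The noise density $f$ is now a mixture of three Gaussian densities.

*Stationary points.* Let $y_-(s)$ and $y_+(s)$ be the conditional means in the two cells. For $e$ in a compact set, each cell has $m(s)\ge c_1e^{-c_2s^2}$. If $K$ is large, the part of $M(s)$ coming from $|x|>K(1+|s|)$ is $O(e^{-c_2s^2})$. Hence $y_\pm(s)=O(1+|s|)$, locally uniformly in $e$. Differentiation under the integral is justified and gives the continuous derivative

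$$D'(e)=p(e)\int f(s-e)\,[(e-y_-(s))^2-(e-y_+(s))^2]\,ds .$$

Finally, $D(e)$ never exceeds the distortion obtained from the side information alone, and it tends to that value as $e\to\pm\infty$. By (12), $D$ has a local minimum of value less than $D(x_0)$ on each side of $x_0$. It also has a local maximum in $(x_1,x_2)$ of value at least $D(x_0)$. This third stationary point is not optimal. ∎

## Appendix 3. On Uniqueness for a Binary-Input Channel

This appendix proves Theorem 4.

Assume $EX=0$, and use $u=F(e)\in(0,1)$ as the variable. Primes denote derivatives in $u$, and $p$ stands for $p(e)$. Put

$$L=\int_e^\beta xp(x)\,dx>0,\qquad A=\frac1u,\qquad B=\frac1{1-u}.$$

Then $L'=-e$ and $e'=1/p$. Let $q_0$ and $q_1$ be the densities of the two output laws with respect to their sum, and set

$$m=uq_0+(1-u)q_1,\qquad \xi=\frac{q_1-q_0}{m},\qquad J=\int\xi^2m>0 .$$

The conditional mean of $X$ given the output is $L\xi$. Hence the distortion is $EX^2-L^2J$, and

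$$(\ln L^2J)'=\varphi-\theta,\qquad \varphi=\frac{J'}J,\qquad \theta=\frac{2e}L. \tag{13}$$

Define $Q(v)=2AB+2(B-A)v-v^2$.

*The channel.* Since $-A\le\xi\le B$,

$$\xi^2\le AB+(B-A)\xi. \tag{14}$$

The same bounds justify differentiation under the integral, which gives $J'=\int\xi^3m$ and $J''=2\int\xi^4m$. Multiplying (14) by $\xi^2m$ and integrating yields $J''\le2ABJ+2(B-A)J'$. That is,

$$\varphi'\le Q(\varphi). \tag{15}$$

*The source.* Let $l=E[e-X\mid X<e]$ and $r=E[X-e\mid X>e]$. By (1), the function

$$\frac{1-F(x)}{p(x)}=\int_0^\infty\frac{p(x+t)}{p(x)}\,dt$$

is nonincreasing. Therefore $(1-u)r=\int_e^\beta(1-F)\le(1-u)^2/p$. Together with the reflected inequality, this gives

$$r\le\frac{1-u}p,\qquad l\le\frac up. \tag{16}$$

These are the non-strict forms of Fleischer's row-sum inequalities for the two outer cells. If both are equalities, the density is a decreasing exponential to the right of $e$ and an increasing exponential to the left. Then $e$ is the unique mode, so this happens for at most one $u$.

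Since $EX=0$,

$$LA=l-e,\qquad LB=r+e,\qquad e=ul-(1-u)r,\qquad L=u(1-u)(l+r).$$

Using these relations and $\theta'=2/(pL)+2e^2/L^2$, we obtain

$$\begin{aligned}\frac{L^2}2\,[\theta'-Q(\theta)]&=\frac Lp+3e^2-(l-e)(r+e)-2e(2e+r-l)\\&=\frac Lp-lr+e(l-r)\\&=(l-r)^2+(1-u)\,l\Big(\frac up-l\Big)+u\,r\Big(\frac{1-u}p-r\Big).\end{aligned} \tag{17}$$

By (16), this is nonnegative, and it is positive except for at most one $u$.

*Comparison.* Put $k=2(B-A)-\varphi-\theta$, a continuous function of $u$. From (15) and (17),

$$(\varphi-\theta)'\le Q(\varphi)-Q(\theta)=k\,(\varphi-\theta),$$

with strict inequality except at one point at most. Hence $(\varphi-\theta)\exp(-\int_{1/2}^uk)$ is strictly decreasing. So (13) has at most one zero, and it passes there from positive to negative.

Since $\int\xi m=0$, inequality (14) also gives $J\le AB$. By the Cauchy–Schwarz inequality,

$$L^2\le u\int_\alpha^ex^2p(x)\,dx\qquad\text{and}\qquad L^2\le(1-u)\int_e^\beta x^2p(x)\,dx .$$

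Thus the positive function $L^2J$ tends to zero at both ends of $(0,1)$, and the zero of (13) exists.

Finally, take any binary encoder with its conditional-mean decoder $Y$, which is bounded. For a sample $x$, the difference between the expected values of $(x-Y)^2$ under the two channel inputs is affine in $x$. A best encoder for this decoder is therefore a threshold rule, with one of the two labelings, or a constant rule. A constant rule has distortion at least $EX^2$. The last assertion of the theorem follows. ∎
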